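# ON THE COST OF LINEARITY IN MEASURING DEPENDENCE AMONG SEVERAL GAUSSIAN SETS

Claude

*Autonomous unpublished manuscript*

One standardized function is taken from each of $M$ jointly Gaussian random vectors so as to minimize the variance left outside the first $k$ principal components. Linear functions are known to be optimal when $M=2$ or when every vector is a scalar. The loss from using them in general is studied. For $2\le k\le M-2$, the worst ratio of the best linear residual to the best unrestricted residual is shown to be of exact order $M-k$. If unrestricted functions leave a fraction $\varepsilon$ of the variance unexplained, then linear functions need leave no more than $19\sqrt k\,\varepsilon^{3/4}$. For each fixed $k\ge2$, no larger exponent is possible with a constant independent of $M$.

*Key words and phrases.* Maximal correlation, principal components, several sets of variables, Gaussian distribution.

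## 1. Introduction.

Let $X_1,\dots,X_M$ be jointly Gaussian random vectors, each centered, nonconstant and of arbitrary finite dimension. We call them *sets*. A *transformation* is a list $\phi=(\phi_1(X_1),\dots,\phi_M(X_M))$ of real Borel functions with mean 0 and variance 1. Write $g_k(\phi)$ for the sum of the $k$ largest eigenvalues of its correlation matrix, where $1\le k\le M-1$, and put

$$r_k^*=M-\sup_\phi g_k(\phi),\qquad \ell_k=M-\max_{\phi\text{ linear}}g_k(\phi).\tag{1.1}$$

The supremum is the measure of internal dependence $g_k^*$ of Koyak (1987), with vectors in place of scalars. For $k=1$ and $k=M-1$, the linear problem gives the MAXVAR and MINVAR criteria of Kettenring (1971). Throughout, $m=M-k$. Clearly $0\le r_k^*\le\ell_k\le m$.

**PROPERTY 1.** The equality $\ell_k=r_k^*$ holds in each of the following cases.

(a) $M=2$.

(b) Every set is a scalar.

(c) $k=1$ or $k=M-1$.

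Case (a) is Kolmogorov's theorem on canonical correlation [see Lancaster (1969)]. Case (b) is Theorem 4.1 of Koyak (1987), and was obtained again by Feizi and Tse (2017). Case (c) follows from the usual Hermite expansion. We include its short proof but claim no novelty for it; related results are in Beigi and Gohari (2018) and Guo and Zhang (2022).

Koyak offered (b) as the principal components counterpart of (a). Neither contains the other, since (a) allows sets of any dimension and (b) allows any number of sets. We ask what survives when both freedoms are allowed: *how large can $\ell_k$ be, given $r_k^*$?* We know of no published comparison for vector sets with $2\le k\le M-2$.

In Section 3 we prove that, for all jointly Gaussian sets and all $k$,

$$\ell_k\le\min\Big\{2\pi m\,r_k^*,\ \ (2\pi Mr_k^*)^{1/2},\ \ 19\,k^{1/2}M^{1/4}(r_k^*)^{3/4}\Big\}.\tag{1.2}$$

In Section 4 we prove lower bounds for $2\le k\le M-2$. The factor $2\pi m$ cannot be replaced by anything smaller than $\max(4/3,m/2)$. Moreover, for $0<t\le m$, the supremum of $\ell_k$ over Gaussian sets with $r_k^*\le t$ is

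$$\min\{mt,\ m^{1/4}t^{3/4}\}\tag{1.3}$$

up to factors depending only on $k$. The examples need only sets of dimension at most two and quadratic transformations.

Two ingredients are borrowed. Gaussian randomization combined with a small-ball estimate is a standard way to round semidefinite relaxations [Luo, Sidiropoulos, Tseng and Zhang (2007)]. Equally spaced directions in the plane serve as a bad case in that work, and are extremal for the strong polarization inequality [Ambrus, Ball and Erdélyi (2013); Martínez and Ortega-Moreno (2026)]. No result of these three papers is needed below.

## 2. Mathematical framework.

Let $x_1,\dots,x_M$ be vectors in a Hilbert space with Gram matrix $\Gamma$, and let $r_k(\Gamma)$ be the sum of the $m$ smallest eigenvalues of $\Gamma$. The classical extremal properties of principal components give

$$r_k(\Gamma)=\min_{\dim W\le k}\sum_j\operatorname{dist}^2(x_j,W)=\min_B\operatorname{tr}B'\Gamma B,\tag{2.1}$$

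where $B$ ranges over $M\times m$ matrices with orthonormal columns. The last expression shows that $r_k$ is superadditive.

Suppose that no $x_j$ vanishes, and let $\Delta$ be the diagonal part of $\Gamma$. The normalized vectors have Gram matrix $\Delta^{-1/2}\Gamma\Delta^{-1/2}$, and

$$r_k(\Delta^{-1/2}\Gamma\Delta^{-1/2})=\min_B\operatorname{tr}\big[(B'\Delta B)^{-1}B'\Gamma B\big].\tag{2.2}$$

Indeed, the columns of $\Delta^{1/2}B(B'\Delta B)^{-1/2}$ are orthonormal, and their span ranges over all $m$-dimensional subspaces.

Let $V_j$ be the linear span of the coordinates of $X_j$, and let $V=V_1+\dots+V_M$, with covariance as inner product. For a subspace $W\subset V$, put

$$\delta_j(W)=\min\{\operatorname{dist}^2(v,W):v\in V_j,\ \|v\|=1\}.$$

By (2.1),

$$\ell_k=\min_{\dim W\le k}\sum_j\delta_j(W).\tag{2.3}$$

Linear maps from $\mathbf R^n$ to $V$ will carry the Hilbert–Schmidt inner product.

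**PROPOSITION 2.1.** *For every transformation $\phi$ there are an integer $n$ and linear maps $\Phi_j:\mathbf R^n\to V_j$ whose Gram matrix is the correlation matrix of $\phi$.*

**PROOF.** This is the Wiener chaos decomposition [Janson (1997)]. Let $h_d$ be the standardized Hermite polynomials. For unit vectors $v,w\in V$, the expectation $\mathbb E\,h_d(v)h_e(w)$ equals $\langle v,w\rangle^d$ if $d=e$, and 0 otherwise. Hence

$$h_d(v)\mapsto v\otimes v^{\otimes(d-1)},\qquad d\ge1,$$

extends to a linear isometry into $V\otimes K$, where $K=\bigoplus_{d\ge0}V^{\otimes d}$.

The variables $h_d(v)$ with $v\in V_j$ span a dense subspace of the centered square integrable functions of $X_j$. The image of $\phi_j$ therefore lies in $V_j\otimes K$. Since $V$ is finite dimensional, all $M$ images lie in $V\otimes K_0$ for some finite-dimensional $K_0\subset K$. Identify $K_0$ with $\mathbf R^n$. □

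When the $V_j$ are lines, the Gram matrix of the $\Phi_j$ is a Schur product of two correlation matrices. This is Koyak's factorization, and Property 1(b) then follows from the majorization theorem of Bapat and Sunder (1985). For larger sets we need a different argument.

## 3. Bounds on the linear residual.

Fix a transformation with correlation matrix $R$, write $r=r_k(R)$, and take $\Phi_j$ as in Proposition 2.1. It suffices to prove each bound with $r$ in place of $r_k^*$.

In this section expectations refer to an auxiliary vector $\theta\sim N(0,I_n)$. The vectors $\Phi_j\theta\in V_j$ are almost surely nonzero, so after normalization they form a linear transformation. Let $\Gamma$ be their Gram matrix, and put $q_j=\|\Phi_j\theta\|^2$ and $\Delta=\operatorname{diag}(q_j)$. Then

$$\mathbb E\Gamma=R,\qquad\mathbb E\Delta=I.\tag{3.1}$$

Property 1(c) is immediate. If all eigenvalues arising from linear transformations lie in $[a,b]$, then $a\Delta\preceq\Gamma\preceq b\Delta$, and (3.1) gives $aI\preceq R\preceq bI$.

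For other $k$, the difficulty is that some $q_j$ may be small. We control this with the following estimate.

**LEMMA 3.1.** *Let $q$ be a nonnegative quadratic form in $\theta$ with $\mathbb Eq=1$. Let $p$ be a nonnegative quadratic form plus a nonnegative constant. Then, for $\tau>0$,*

$$\mathbb E\frac{p}{q+\tau}\le\Big(\frac{\pi}{2\tau}\Big)^{1/2}\mathbb Ep.$$

**PROOF.** After a rotation, $q=\sum\lambda_s\theta_s^2$ with $\lambda_s\ge0$ and $\sum\lambda_s=1$. Under the weight $e^{-tq}$, the coordinates remain independent and centered, and their variances do not increase. Thus

$$\mathbb E[pe^{-tq}]\le\mathbb Ep\,\prod_s(1+2t\lambda_s)^{-1/2}\le(2t)^{-1/2}\,\mathbb Ep.$$

Multiply by $e^{-t\tau}$ and integrate over $t>0$. □

**PROPOSITION 3.1.** *For all jointly Gaussian sets, $\ell_k\le2\pi m\,r_k^*$.*

**PROOF.** Choose $B$, with rows $b_j'$, so that $\operatorname{tr}B'RB=r$. Put $S=B'\Delta B$ and $T=B'\Gamma B$. By (2.2), $\ell_k\le\operatorname{tr}S^{-1}T$ almost surely.

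For positive definite $D$ we have $(B'DB)^{-1}\preceq B'D^{-1}B$, as is seen from a Schur complement in the Gram matrix of the columns of $D^{1/2}B$ and $D^{-1/2}B$. With $D=\Delta+\tau I$, this gives

$$(S+\tau I)^{-1}\preceq\sum_j\frac{b_jb_j'}{q_j+\tau}.$$

Each $b_j'Tb_j$ is a nonnegative quadratic form in $\theta$. Also $\sum_j\mathbb E\,b_j'Tb_j=r$ and $\sum_j\|b_j\|^2=m$. Take $\tau=1/(2\pi m^2)$ and put $U=\tau\operatorname{tr}(S+\tau I)^{-1}$. Lemma 3.1 yields

$$\mathbb E\operatorname{tr}\big[(S+\tau I)^{-1}T\big]\le\pi mr,\qquad\mathbb EU\le\tfrac12.\tag{3.2}$$

Every eigenvalue $\lambda$ of $S$ satisfies $\tau/(\lambda+\tau)\le U$, and hence $(1-U)/\lambda\le1/(\lambda+\tau)$. It follows that

$$(1-U)\ell_k\le\operatorname{tr}\big[(S+\tau I)^{-1}T\big],$$

the inequality being trivial when $U>1$. Taking expectations and using (3.2) gives $\ell_k/2\le\pi mr$. □

The next bounds use the first form of (2.1). Choose a nonzero space $\mathcal W$ of maps from $\mathbf R^n$ to $V$, of dimension at most $k$, that attains the minimum for $\Phi_1,\dots,\Phi_M$. Write

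$$\Phi_j=Y_j+D_j,\qquad Y_j\in\mathcal W,\qquad\varepsilon_j=\|D_j\|^2,\qquad\sum_j\varepsilon_j=r.$$

Put $W_\theta=\{Y\theta:Y\in\mathcal W\}$, $\delta_j=\delta_j(W_\theta)$ and $p_j=\|D_j\theta\|^2$. Then $\mathbb Ep_j=\varepsilon_j$, and for every $\theta$,

$$\ell_k\le\sum_j\delta_j,\qquad q_j\delta_j\le p_j,\qquad\delta_j\le1.\tag{3.3}$$

**PROPOSITION 3.2.** *For all jointly Gaussian sets,*

$$\ell_k\le(2\pi Mr_k^*)^{1/2}\qquad\text{and}\qquad\ell_k\le19\,k^{1/2}M^{1/4}(r_k^*)^{3/4}.$$

**PROOF.** By Proposition 3.1 we may assume $r>0$. Put $\varepsilon=r/M$. From (3.3), $\delta_j\le(p_j+\tau)/(q_j+\tau)$. Lemma 3.1 with $\tau=\varepsilon$ gives

$$\ell_k\le\Big(\frac\pi{2\varepsilon}\Big)^{1/2}(r+M\varepsilon)=(2\pi Mr)^{1/2}.\tag{3.4}$$

This is the first bound. To improve it, we show that a small value of $q_j$ is usually harmless: when $\Phi_j\theta$ is short, the other vectors in the range of $\Phi_j$ lie close to $W_\theta$. Let $e_1,\dots,e_n$ be the standard basis of $\mathbf R^n$.

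**LEMMA 3.2.** *There is a function $L=L(\theta)\ge0$ with $\mathbb EL\le k\sqrt{\pi/2}$ such that, almost surely,*

$$\sum_s\operatorname{dist}^2(Ye_s,W_\theta)\le L^2\|Y\theta\|^2\qquad\text{for all }Y\in\mathcal W.$$

**PROOF.** Let $d=\max_\theta\dim W_\theta$, so that $1\le d\le k$. Choose $Y^1,\dots,Y^d\in\mathcal W$ for which the exterior product

$$P(\theta)=Y^1\theta\wedge\dots\wedge Y^d\theta$$

is not identically zero. It is a polynomial of degree $d$, so it is nonzero on an open set of probability one. On that set put $\omega=P/\|P\|$. There $W_\theta$ is spanned by the factors of $P$, and so

$$\operatorname{dist}(v,W_\theta)=\|v\wedge\omega\|,\qquad Y\theta\wedge\omega=0\quad(Y\in\mathcal W).$$

Differentiating the second identity gives $Ye_s\wedge\omega=-Y\theta\wedge\partial_s\omega$. Exterior multiplication by a vector $v$ has operator norm at most $\|v\|$. The stated inequality therefore holds with $L^2=\sum_s\|\partial_s\omega\|^2$.

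To bound $\mathbb EL$ we use Crofton's formula: the length of a curve on a unit sphere is $\pi$ times the expected number of its intersections with a uniformly random hyperplane through the origin [see Edelman and Kostlan (1995)].

Let $\tilde\theta$ be an independent copy of $\theta$, and put $\theta(t)=\theta\cos t+\tilde\theta\sin t$ for $0\le t<2\pi$. Almost surely, $P(\theta(t))$ is a nonzero vector-valued trigonometric polynomial of degree at most $d$. The curve $\omega(\theta(t))$ is thus smooth except at finitely many points, and it meets almost every hyperplane through the origin at most $2d$ times. Its length is at most $2\pi k$. For each $t$, the pair $(\theta(t),\dot\theta(t))$ has the law of $(\theta,\tilde\theta)$. Consequently

$$\mathbb E\Big\|\sum_s\tilde\theta_s\,\partial_s\omega(\theta)\Big\|\le k.$$

Given $\theta$, the norm on the left is distributed as $L(\sum\lambda_sG_s^2)^{1/2}$, where the $G_s$ are standard normal, $\lambda_s\ge0$ and $\sum\lambda_s=1$. This is at least $L\sum\lambda_s|G_s|$, whose conditional mean is $L\sqrt{2/\pi}$. □

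We return to the proposition. By Markov's inequality, the event $\Omega=\{L\le3k\}$ has probability greater than $1/2$. Since $\Phi_je_s\in V_j$ and $\sum_s\|\Phi_je_s\|^2=1$, on $\Omega$ we have

$$\delta_j\le\sum_s\operatorname{dist}^2(\Phi_je_s,W_\theta)\le\big(\sqrt{\varepsilon_j}+3k\|Y_j\theta\|\big)^2\le3\varepsilon_j+27k^2(q_j+p_j).\tag{3.5}$$

Bound $\tau\delta_j$ by (3.3) when $q_j\ge\tau$, and by (3.5) when $q_j<\tau$. In either case, on $\Omega$,

$$(q_j+\tau)\delta_j\le2p_j+3\tau\varepsilon_j+27k^2\tau(\tau+p_j).$$

Divide by $q_j+\tau$, sum over $j$ and integrate over $\Omega$. Lemma 3.1 gives

$$\tfrac12\ell_k\le\Big(\frac\pi{2\tau}\Big)^{1/2}r\,\Big(2+3\tau+\frac{27k^2\tau^2}{\varepsilon}+27k^2\tau\Big).$$

If $k\sqrt\varepsilon\le1/49$, take $\tau=\sqrt\varepsilon/(9k)$. The last factor is then less than $5/2$, so

$$\ell_k\le15\sqrt{\pi/2}\;k^{1/2}\varepsilon^{-1/4}r.$$

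If $k\sqrt\varepsilon>1/49$, then (3.4) gives $\ell_k\le7\sqrt{2\pi}\,k^{1/2}\varepsilon^{-1/4}r$. Both constants are less than 19, and $\varepsilon^{-1/4}r=M^{1/4}r^{3/4}$. □

## 4. Sharpness: A family of bivariate sets.

We begin with $k=2$ and $M\ge4$, so that $m=M-2$. For $j=1,\dots,M$, put

$$\alpha_j=\pi j/M,\qquad u_j=(\cos\alpha_j,\sin\alpha_j)',\qquad w_j=(-\sin\alpha_j,\cos\alpha_j)'.$$

Let $Z$ be standard normal. Let $N$ be a $2\times2$ matrix of independent standard normal variables. Let $\xi=(\xi_1,\dots,\xi_M)$ be a centered Gaussian vector with unit variances, whose correlations will be chosen later. These three objects are independent. For $0<\eta,\sigma\le1$, define $X_j=(X_{j1},X_{j2})$ by

$$X_{j1}=Z+\eta\,u_j'Nu_j,\qquad X_{j2}=\eta\,(u_j'Nw_j+\sigma\xi_j).\tag{4.1}$$

**PROPOSITION 4.1.** *For the sets (4.1), $r_2^*\le M(\tfrac32\eta^2\sigma^2+4\eta^4)$.*

**PROOF.** Let $h(z)=(z,(z^2-1)/\sqrt2)'$, with derivative $\dot h(z)=(1,\sqrt2z)'$. Consider the quadratic polynomials

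$$f_j=u_j'h(X_{j1})+X_{j2}\,w_j'\dot h(X_{j1}).$$

Put $F=h(Z)+\eta N\dot h(Z)$, a centered random 2-vector. Expanding about $Z$ and using $u_ju_j'+w_jw_j'=I$, we obtain the exact identity

$$f_j=u_j'F+\eta\sigma\xi_j\,w_j'\dot h(Z)+\eta^2Q_j,\tag{4.2}$$

where

$$Q_j=2^{-1/2}(u_j'Nu_j)^2\sin\alpha_j+2^{1/2}(u_j'Nu_j)(u_j'Nw_j+\sigma\xi_j)\cos\alpha_j.$$

The three terms in (4.2) are uncorrelated. The first has variance at least 1, the second has variance $\eta^2\sigma^2(1+\cos^2\alpha_j)$, and the third has variance at most $4\eta^4$. Standardize the $f_j$ and apply (2.1), with $W$ spanned by the coordinates of $F$. The result follows because $\sum\cos^2\alpha_j=M/2$. □

Up to scale, a linear function of $X_j$ has the form

$$c_jX_{j1}+s_jX_{j2}=c_jZ+\eta\,u_j'N\nu_j+\eta\sigma s_j\xi_j,$$

where $c_j^2+s_j^2=1$ and $\nu_j=c_ju_j+s_jw_j$. The covariance matrix of these functions is

$$\Gamma=cc'+\eta^2\Gamma_0+\eta^2\sigma^2\Gamma_1.\tag{4.3}$$

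Here $\Gamma_0$ is the Gram matrix of the $2\times2$ matrices $u_j\nu_j'$, and $\Gamma_1=(s_is_j\mathbb E\xi_i\xi_j)$. The diagonal part $\Delta$ has entries

$$d_j=c_j^2+\eta^2+\eta^2\sigma^2s_j^2.$$

The next two proofs rest on the same obstruction. A good fit makes the $\nu_j$ nearly parallel, and their common direction must be nearly orthogonal to some $u_j$. For that index $d_j$ is small, so standardization magnifies the noise $\xi_j$.

Let $m^+$ equal $m$ for even $m$, and $m+1$ for odd $m$.

**PROPOSITION 4.2.** *Let $l=\lfloor M/2\rfloor$ and $\mathbb E\xi_i\xi_j=\cos2l(\alpha_i-\alpha_j)$. With $M$ fixed and $\eta=\sigma^2$,*

$$\liminf_{\sigma\to0}\frac{\ell_2}{\eta^2\sigma^2}\ge\frac{Mm^2}{m^+}.$$

**PROOF.** Suppose that $\ell_2/(\eta\sigma)^2$ tends to a finite limit $\lambda$ along some sequence $\sigma\to0$. For each $\sigma$, choose optimal $\nu_j$ and a matrix $B$ attaining (2.2). Pass to a subsequence along which all of these converge, and use the same symbols for the limits.

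Since $\Delta\preceq3I$, (2.2) and (4.3) give $\operatorname{tr}B'\Gamma_0B\le3\ell_2/\eta^2\to0$. In the limit, the $M-2$ columns of $B$ lie in the kernel of $\Gamma_0$. Hence any three of the matrices $u_j\nu_j'$ are linearly dependent.

Consider a nontrivial relation $\sum_{j=1}^3y_ju_j\nu_j'=0$. The $u_j$ are pairwise linearly independent, so $u_3=au_1+bu_2$ with $ab\ne0$. The relation gives

$$y_1\nu_1=-ay_3\nu_3,\qquad y_2\nu_2=-by_3\nu_3.$$

Thus $y_3\ne0$, and $\nu_1,\nu_2,\nu_3$ are parallel. The same applies to every triple. After changing the signs of some linear functions, and of the corresponding rows of $B$, we may assume that every $\nu_j$ equals $(\cos\beta,\sin\beta)'$. Then

$$c_j=\cos(\alpha_j-\beta),\qquad s_j=-\sin(\alpha_j-\beta),$$

and the column space of $B$ is $\{y:\sum y_ju_j=0\}$.

At most one $c_j$ vanishes, and this column space contains no coordinate vector. So the limit $S=B'\operatorname{diag}(c_j^2)B$ is nonsingular, and $\lambda\ge\operatorname{tr}(S^{-1}B'\Gamma_1B)$.

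Put $z_j=e^{i(\alpha_j-\beta)}$ and $v_j=s_jz_j^{2l}$, so that $\Gamma_1=\operatorname{Re}(vv^*)$. By the Cauchy–Schwarz inequality,

$$\lambda\ge v^*BS^{-1}B'v\ge\frac{|v^*y|^2}{\sum_jc_j^2|y_j|^2}\tag{4.4}$$

for every nonzero complex $y$ with $\sum y_ju_j=0$. Take

$$y_j=\sum_{p=1}^{M-2}(-1)^pa_pz_j^{2p+1},\qquad a_p=\min(p,M-1-p)\quad(0\le p\le M-1).$$

Since $\sum_jz_j^{2p}=0$ unless $M$ divides $p$, we have $\sum_jy_jz_j^{\pm1}=0$. Therefore $y$ is admissible. From $2c_j=z_j^{-1}+z_j$ and $2is_j=z_j^{-1}-z_j$ we get

$$2c_jy_j=\sum_{p=1}^{M-1}(-1)^p(a_p-a_{p-1})z_j^{2p},\qquad 2is_jy_j=\sum_{p=1}^{M-1}(-1)^p(a_p+a_{p-1})z_j^{2p}.$$

The same orthogonality now gives

$$\sum_jc_j^2|y_j|^2=\frac M4\sum_{p=1}^{M-1}(a_p-a_{p-1})^2=\frac{Mm^+}4,\qquad|v^*y|=\frac M2(a_l+a_{l-1})=\frac{Mm}2.$$

Substitution in (4.4) completes the proof. □

To obtain the exponent $3/4$ we need an estimate that is uniform in $M$.

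**PROPOSITION 4.3.** *Let the $\xi_j$ be independent, let $M\ge12$, and let $\sigma=\eta\le1/12$. Then*

$$\ell_2\ge\frac{M\eta^4\min(M,1/\eta)}{1802}.$$

**PROOF.** Take optimal linear functions. By (4.3) and superadditivity,

$$\ell_2\ge\eta^2r_2(\Delta^{-1/2}\Gamma_0\Delta^{-1/2})+\eta^4r_2\big(\operatorname{diag}(s_j^2/d_j)\big).$$

By (2.1), the first term equals $\eta^2\sum\operatorname{dist}^2(u_j\nu_j',W)/d_j$ for a space $W$ of $2\times2$ matrices with $\dim W\le2$. The symmetric matrices form a space of dimension 3, so some symmetric $Y$ of Hilbert–Schmidt norm 1 is orthogonal to $W$. The second term is the sum of all but two of the numbers $\eta^4s_j^2/d_j$. Writing $a_j=u_j'Yu_j$ and $b_j=u_j'Yw_j$, we conclude that

$$\ell_2\ge\eta^2\sum_{j\notin J}\frac{T_j}{d_j},\qquad T_j=(c_ja_j+s_jb_j)^2+\eta^2s_j^2,\tag{4.5}$$

for some set $J$ of two indices.

Let $\mu_1,\mu_2$ be the eigenvalues of $Y$, with $|\mu_1|\ge|\mu_2|$. Then $|\mu_1|\ge2^{-1/2}$ and $|\mu_1-\mu_2|\le\sqrt2$. Let $\gamma_j\in[0,\pi/2]$ be the angle between the lines spanned by $u_j$ and by a fixed eigenvector for $\mu_1$.

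Put $\rho=\max(\eta,1/M)$, so that $\rho\le1/12$. The inequality $\gamma_j\le2\pi\rho$ holds for at least $4\rho M-3\ge\rho M$ indices outside $J$. For these indices,

$$|a_j|\ge2^{-1/2}\cos2\gamma_j\ge\tfrac13,\qquad|b_j|\le\sqrt2\,\gamma_j\le9\rho.$$

It follows that

$$|c_j|\le3\big(\sqrt{T_j}+9\rho|s_j|\big)\le30(\rho/\eta)\sqrt{T_j},$$

and hence

$$d_j\le2c_j^2+2\eta^2s_j^2\le1802(\rho/\eta)^2T_j.$$

By (4.5), $\ell_2\ge M\eta^4/(1802\rho)$. □

The passage to $k>2$ is elementary.

**LEMMA 4.1.** *To a given family of Gaussian sets, adjoin $k-2$ groups of scalar sets. Let each group consist of at least $g$ identical copies of a standard normal variable, independent of the other groups and of the given family. Then*

$$r_k^*(\text{new})\le r_2^*(\text{old}),\qquad\ell_k(\text{new})\ge\min\{\ell_2(\text{old}),g\}.$$

**PROOF.** When the added sets are transformed linearly, they contribute the $k-2$ group sizes and some zeros to the spectrum. Discarding the group sizes and the two largest old eigenvalues proves the first inequality. For the second, either the $k$ largest eigenvalues include all the group sizes, and the old residual remains, or one group size is part of the new residual. □

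Let $\kappa(M,k)$ be the least constant such that $\ell_k\le\kappa(M,k)\,r_k^*$ for all families of $M$ jointly Gaussian sets.

**THEOREM 4.1.** *If $k=1$ or $k=M-1$, then $\kappa(M,k)=1$. If $2\le k\le M-2$ and $m=M-k$, then*

$$\max\Big(\frac43,\frac m2\Big)\le\frac{2m^2}{3m^+}\le\kappa(M,k)\le2\pi m.$$

**PROOF.** The first statement is Property 1(c), and the upper bound is Proposition 3.1. For the lower bound, use $m+2$ sets as in Proposition 4.2. Proposition 4.1 gives

$$r_2^*\le(m+2)\big(\tfrac32+4\sigma^2\big)\eta^2\sigma^2.$$

Adjoin $k-2$ groups of size one by Lemma 4.1, and let $\sigma\to0$. This gives $\kappa(M,k)\ge2m^2/(3m^+)$. The leftmost inequality is arithmetic. □

Finally, let $\Lambda_{M,k}(t)$ be the supremum of $\ell_k$ over all families of $M$ jointly Gaussian sets with $r_k^*\le t$.

**THEOREM 4.2.** *Let $2\le k\le M-2$, $m=M-k$ and $0<t\le m$. Put $\mu=\min\{mt,\ m^{1/4}t^{3/4}\}$. Then*

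$$\frac{\mu}{11000\,k}\le\Lambda_{M,k}(t)\le19\,k^{3/4}\mu.$$

**PROOF.** The upper bound follows from Propositions 3.1 and 3.2, since $M\le km$.

For the lower bound, suppose first that $\mu\le24t$. Take $M$ scalars with common correlation $1-t/m$. Then $r_k^*\le\ell_k=t$, and $t\ge\mu/24$.

Now suppose that $\mu>24t$. Put $M_0=M$ if $k=2$, and $M_0=\lceil m/2\rceil+2$ otherwise. Define $\eta$ by $6M_0\eta^4=t$. Since $M_0\ge m/2$,

$$\min(M_0,1/\eta)\ge\frac{\mu}{2t}>12.$$

Take $M_0$ sets as in Proposition 4.3. By Propositions 4.1 and 4.3,

$$r_2^*\le t,\qquad\ell_2\ge\frac{\mu}{21624}.$$

This settles $k=2$. If $k>2$, divide the remaining $k-2+\lfloor m/2\rfloor$ positions as evenly as possible into $k-2$ groups. Each group has size at least $m/(2k)$, which is at least $\mu/(2k)$ because $\mu\le m$. Lemma 4.1 finishes the proof. □

## 5. Discussion.

For Gaussian sets, the results give the following picture.

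(i) Perfect reduction never requires nonlinearity: $r_k^*=0$ if and only if $\ell_k=0$.

(ii) For $2\le k\le M-2$, approximate reduction can benefit from it. With four bivariate sets and two components, the linear residual can exceed the unrestricted one by a factor arbitrarily close to $4/3$. The worst factor grows in proportion to $M-k$.

(iii) For fixed $k\ge2$ and $M\ge2k$, an unexplained fraction $\varepsilon\le1/2$ can become one of order $\min(M\varepsilon,\varepsilon^{3/4})$ under a linear analysis, and no worse. The two regimes meet when $\varepsilon$ is of order $M^{-4}$.

In the scalar setting, a strict gain from nonlinear transformation rules out joint normality. By (ii), that inference is not valid for sets of variables. The first inequality in (1.2) supplies a valid replacement: $\ell_k>2\pi(M-k)r_k^*$ does rule it out.

The examples have singular joint covariance matrices, but this is inessential. Each set in them is nonsingular. Adding a sufficiently small amount of independent Gaussian noise to every coordinate therefore changes $\ell_k$, and the residual of a fixed polynomial transformation, by arbitrarily little. The examples do use nearly collinear sets and products of variables within a set. Our upper bounds apply to transformations that are additive within sets, but our lower bounds make no claim about that smaller class.

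Two questions remain open. We have not found the exact value of $\kappa(M,k)$ for $2\le k\le M-2$. Nor have we determined how the constants in Theorem 4.2 must depend on $k$. In particular, consider inequalities $\ell_k/M\le C(r_k^*/M)^\gamma$ with $C$ independent of both $M$ and $k$. Our results show only that the best exponent $\gamma$ lies between $1/2$ and $3/4$.

## REFERENCES

AMBRUS, G., BALL, K. M. and ERDÉLYI, T. (2013). Chebyshev constants for the unit circle. *Bull. London Math. Soc.* **45** 236–248.

BAPAT, R. B. and SUNDER, V. S. (1985). On majorization and Schur products. *Linear Algebra Appl.* **72** 107–117.

BEIGI, S. and GOHARI, A. (2018). Φ-entropic measures of correlation. *IEEE Trans. Inform. Theory* **64** 2193–2211.

EDELMAN, A. and KOSTLAN, E. (1995). How many zeros of a random polynomial are real? *Bull. Amer. Math. Soc.* **32** 1–37.

FEIZI, S. and TSE, D. (2017). Maximally correlated principal component analysis. arXiv:1702.05471.

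GUO, Z. and ZHANG, C.-H. (2022). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. *Stochastic Process. Appl.* **150** 1037–1058.

JANSON, S. (1997). *Gaussian Hilbert Spaces.* Cambridge Univ. Press.

KETTENRING, J. R. (1971). Canonical analysis of several sets of variables. *Biometrika* **58** 433–451.

KOYAK, R. A. (1987). On measuring internal dependence in a set of random variables. *Ann. Statist.* **15** 1215–1228.

LANCASTER, H. O. (1969). *The Chi-Squared Distribution.* Wiley, New York.

LUO, Z.-Q., SIDIROPOULOS, N. D., TSENG, P. and ZHANG, S. (2007). Approximation bounds for quadratic optimization with homogeneous quadratic constraints. *SIAM J. Optim.* **18** 1–28.

MARTÍNEZ, Á. D. and ORTEGA-MORENO, O. (2026). Polarization problems and Coxeter systems. arXiv:2605.28744.
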